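\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Acc}{\mathrm{Acc}}

\title{How Much Noise Can Implicit Bias Withstand?\\
Sharp Thresholds for the Adversarial Robustness of pReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider $K$ Gaussian clusters in $\mathbb R^D$ with orthonormal centers and covariance $\frac{\alpha^2}{D}I$, split into two classes of $K_1$ and $K_2$ clusters. Min and Vidal constructed a polynomial ReLU (pReLU) network of degree $p$ that resists $\ell_2$ attacks of radius almost $\frac{\sqrt2}{2}$ when $D/\alpha^2\gg K^2\log K$. They later showed that gradient flow finds it when $\alpha$ is small. We determine how much noise each statement tolerates. For the constructed network the threshold is $D/\alpha^2\asymp K^{1/(p-1)}+|K_1-K_2|^{2/p}$. For gradient flow from a vanishing first layer, with $p\ge3$, it is $D/\alpha^2\asymp K$. Above this threshold, training on polynomially many samples reaches radius $\frac{\sqrt2}{2}-o(1)$, even if the noise is longer than the signal by a factor of order $\sqrt{D/K}$. Below it, the accuracy can stay near chance at every fixed time. Making the activation even removes this obstruction, and $D/\alpha^2\gtrsim K^{2/(p-1)}$ then suffices. We also find the best radius attainable by any classifier, which is asymptotically $(1-\alpha\sqrt{2\log K/D})/\sqrt2$.
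\end{abstract}

\section{Introduction}
A network can be accurate and still be easy to attack, and the training algorithm can be the cause. On data made of $K$ nearly orthogonal clusters, gradient flow leads shallow ReLU networks to classifiers that fail under attacks of radius $O(1/\sqrt K)$ \cite{frei}. Their neurons average the cluster centers of each class \cite{li}. Min and Vidal \cite{mv24} proposed the pReLU activation as a remedy. Their main theorem says that a pReLU network $F^{(p)}$ with one neuron on each center resists attacks of radius almost $\sqrt2/2$. They conjectured that training finds this network, and proved a version of the conjecture in \cite{mv25}.

Both results limit the noise, whose norm is about $\alpha$ while the centers have norm one. The theorem on $F^{(p)}$ needs $D/\alpha^2\gg K^2\log K$, and the training result needs $\alpha$ below a small constant. Yet for $\alpha\gg D^{1/4}$ the inner product of two samples no longer reveals whether they share a cluster, while robust classification can remain possible. We ask whether implicit bias still gives robustness at such noise levels.

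\myparagraph{Paper contributions} We answer in terms of the signal-to-noise ratio $D/\alpha^2$.
\begin{itemize}
\item We replace the requirement $K^2\log K$ of \cite{mv24} by $K^{1/(p-1)}+|K_1-K_2|^{2/p}$ and prove a matching converse (Theorem \ref{t:static}). With logarithmic degree, $F^{(p)}$ has the best radius among all classifiers down to the ratio $2\log K$, where that radius vanishes (Theorem \ref{t:opt}).
\item Gradient flow from random initialization learns $F^{(p)}$ once the ratio exceeds $CK$, with $O(K\log K)$ neurons and polynomially many samples (Theorem \ref{t:train}).
\item The order $K$ cannot be lowered. With more noise, pReLU neurons average the centers, even where $F^{(p)}$ is still optimally robust (Theorem \ref{t:fail}).
\item With the activation $|z|^p$, training succeeds once the ratio exceeds $CK^{2/(p-1)}$. A constant degree therefore handles any fixed positive power of $K$.
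\end{itemize}

\myparagraph{Relation to existing analyses} We use the division of training into an alignment phase and a fitting phase from \cite{maennel,boursier,mv24}. That the largest initial overlap decides where a neuron goes is familiar from the tensor power method \cite{anandkumar} and is used for pReLU in \cite{mv25}. Noise adds a drift toward the average of the centers, and our alignment lemma identifies when this drift is harmless. A related change in the stability of the average, caused by correlated directions in a multi-index model, appears in \cite{simsek}. Bounding robust error by coupling the two classes is the method of \cite{bhagoji}.

\myparagraph{Paper organization} Section \ref{s:set} fixes the model and Section \ref{s:main} states the theorems. Section \ref{s:gf} explains the training dynamics and states the two key lemmas. All proofs are in the appendices.

\myparagraph{Notation} We write $[z]_+=\max\{z,0\}$, and $\mathcal P_u^\perp=I-uu^\top$ for a unit vector $u$. Unless stated otherwise, $c,C>0$ depend only on $p$ and may change between lines.

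\section{Problem Setting}\label{s:set}
\myparagraph{Data distribution} We use the model of \cite{mv24}. The centers $\mu_1,\dots,\mu_K\in\mathbb R^D$ are orthonormal. The first $K_1\ge 1$ have label $y_k=1$ and the other $K_2\ge1$ have label $y_k=-1$. A sample is
\[
x=\mu_k+\sigma z,\quad y=y_k,\qquad k\sim\mathrm{Unif}\{1,\dots,K\},\quad z\sim\mathcal N(0,I_D),\quad \sigma:=\alpha/\sqrt D .
\]
Thus $D/\alpha^2=\sigma^{-2}$. We write $\E_k$ for expectation given the cluster $k$, and put $d_0=K^{-1/2}\sum_ky_k\mu_k$.

\myparagraph{Robustness of a classifier} The robust accuracy at radius $r\ge0$ is
\[
\Acc_r(f)=\PP\big(yf(x+d)>0\text{ for all }\|d\|\le r\big).
\]
Statements about a negative radius are vacuous.

\myparagraph{Shallow pReLU networks} Let $\phi(z)=[z]_+^p$ (\emph{pReLU}) or $\phi(z)=|z|^p$ (\emph{even pReLU}). Define
\[
f(x;\theta)=\sum_{j=1}^hv_j\frac{\phi(\ip{w_j}{x})}{\|w_j\|^{p-1}},\qquad
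F_\phi(x)=\sum_{k=1}^Ky_k\phi(\ip{\mu_k}{x}).
\]
For pReLU, $F_\phi$ is the classifier $F^{(p)}$ of \cite{mv24}.

\myparagraph{Gradient flow training} Both layers follow $\dot\theta=-\nabla\mathcal L(\theta)$, where $\mathcal L$ is the mean of $\log(1+e^{-yf(x;\theta)})$ over $n$ independent samples. The population loss, $n=\infty$, is allowed. The width $h$ is even, and
\begin{equation}\label{e:init}
v_j(0)=s_j:=(-1)^j,\qquad w_j(0)=\epsilon u_j(0),\qquad u_j(0)\overset{\rm iid}\sim\mathrm{Unif}(\mathbb S^{D-1}).
\end{equation}
For $p\ge3$ the vector field is locally Lipschitz wherever no $w_j$ vanishes. Our proofs show that the trajectory stays in that region. We write $f_t=f(\cdot\,;\theta(t))$.

\section{Main Results on Adversarial Robustness}\label{s:main}
\myparagraph{Robustness of $F^{(p)}$} We begin with the sharp form of the robustness statement in \cite[Theorem 1]{mv24}.

\begin{theorem}[Noise threshold for $F^{(p)}$]\label{t:static}
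Let $p\ge2$ and $\kappa=\sigma K^{1/(2p-2)}+\sigma^p|K_1-K_2|$.
\begin{itemize}
\item (Robustness) For every $\delta\ge0$ and $r=\frac{\sqrt2}{2}-C\kappa-\delta$,
\[
\Acc_r(F^{(p)})\ge1-\exp\Big(-\frac{D\delta^2}{2\alpha^2}\Big).
\]
\item (Non-robustness) Suppose $C\sigma\le r\le1$ and $r\sigma^{p-1}\sqrt K+\sigma^p|K_1-K_2|\ge C$. Then a sample from the smaller class (either class if $K_1=K_2$) satisfies $yF^{(p)}(x-ryd_0)<0$ with probability at least $0.99$.
\end{itemize}
\end{theorem}

Fix $p$ and let $\sigma\to0$. The robust radius of $F^{(p)}$ tends to $\sqrt2/2$ if $D/\alpha^2\gg K^{1/(p-1)}+|K_1-K_2|^{2/p}$. On the smaller class it tends to zero if $\gg$ is replaced by $\ll$. When the degree may grow, $F^{(p)}$ is asymptotically optimal among all classifiers.

\begin{theorem}[The optimal radius]\label{t:opt}
Let $K\to\infty$ with $K_1,K_2\ge K/4$ and $\sigma\sqrt{2\log K}\to\beta\in[0,1)$. Fix $r\ge0$.
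\begin{itemize}
\item If $r<(1-\beta)/\sqrt2$ and $p\ge2\log K$, then $\Acc_r(F^{(p)})\to1$.
\item If $r>(1-\beta)/\sqrt2$, then every classifier has $\Acc_r\le\max\{K_1,K_2\}/K+o(1)$, which a constant classifier already achieves.
\end{itemize}
\end{theorem}

\myparagraph{Outcome of gradient flow training} Our central result concerns the trained network itself.

\begin{theorem}[Training under large noise]\label{t:train}
Let $p\ge3$, $K_1,K_2\ge\max\{2,K/4\}$, $\eta\in(0,1)$ and $T\ge1$. Assume
\begin{equation}\label{e:snr}
\frac D{\alpha^2}\ge CK\ \text{ for pReLU},\qquad
\frac D{\alpha^2}\ge CK^{2/(p-1)}\ \text{ for even pReLU}.
\end{equation}
Put $N=DhT/(\sigma\eta)$ and $t_0=K^2/h$. Let $h\ge CK\log(K/\eta)$, $n\ge N^C$ and $0<\epsilon\le\exp(-N^C)$. With probability at least $1-\eta-h2^{-K/4}$, the following hold at all times
\[
2t_0\le t\le\min\big\{T,\ t_0\exp(\sigma^{-1/p}/3)\big\}.
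\]
\begin{itemize}
\item (The centers are learned) $\displaystyle\inf_{b>0}\sup_{\|x\|=1}|bf_t(x)-F_\phi(x)|\le\frac C{\log(t/t_0)}$.
\item (Robustness) For every $\delta\ge0$ and $r=\frac{\sqrt2}{2}-\frac C{\log(t/t_0)}-\delta$,
\[
\Acc_r(f_t)\ge1-\exp\Big(-\frac{D\delta^2}{2\alpha^2}\Big).
\]
\end{itemize}
\end{theorem}

For example, let $K\to\infty$ with $1\le\alpha\le c\sqrt{D/K}$. Then width $O(K\log K)$, time $t=Kt_0$ and $D^{O(1)}$ samples give radius $\frac{\sqrt2}{2}-O(1/\log K)$. The training time does not grow as $\epsilon\to0$ or $n\to\infty$. With a constant factor more noise, no such training time exists for pReLU.

\begin{theorem}[Noise restores feature averaging]\label{t:fail}
Consider pReLU with $p\ge3$, $K_1=K_2$ and $1\le D/\alpha^2\le cK$. With probability at least $1-2h(K+1)e^{-\alpha^2/32}$ over the directions $u_j(0)$, the following holds. For every fixed $t>0$,
\[
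\Acc_0(f_t)\le\frac12+\sqrt{\frac{D}{\alpha^2K}}+o(1),
\]
where $o(1)$ tends to zero in probability as $(\epsilon,1/n)\to(0,0)$.
\end{theorem}

So for $K^{1/(p-1)}\ll D/\alpha^2\ll K$ and $\alpha^2\gg\log(hK)$, the architecture contains an optimally robust classifier while training gives chance-level accuracy.

\begin{remark}[Scope]
In \eqref{e:init} only the first layer is small, whereas the conjecture in \cite{mv24} has both layers small. Theorem \ref{t:train} covers a finite time window, and we have not optimized its conditions on $n$ and $\epsilon$. Theorem \ref{t:fail} does not exclude an escape at times that diverge as $(\epsilon,1/n)\to(0,0)$. We do not claim that the exponent for even pReLU is sharp.
\end{remark}

\myparagraph{Comparison with prior work} At radius $\frac{\sqrt2}{2}-\delta$, the failure probability in \cite{mv24} is $2(K+1)\exp(-cD\delta^2/(K^2\alpha^2))$. Once $\delta\ge 2C\kappa$, Theorem \ref{t:static} removes every occurrence of $K$ from this bound. Optimality of $\sqrt2/2$ at low noise is proved in \cite{mv25}, and corresponds to $\beta=0$ in Theorem \ref{t:opt}. The training result of \cite{mv25} is for small $\alpha$, while Theorem \ref{t:train} allows $\alpha$ up to $c\sqrt{D/K}$, or up to $c\sqrt D\,K^{-1/(p-1)}$ for even pReLU. Li et al.\ \cite{li} train robust ReLU networks at $\alpha=1$ and $D=\Omega(K^{10})$ by giving the learner the cluster of each sample. We use only the binary labels.

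\section{Discussion on Gradient Flow Training}\label{s:gf}
\subsection{Gradient flow with a small first layer}
Let $u_j=w_j/\|w_j\|$ and $a_j=|v_j|\|w_j\|$. For the current network define
\[
\omega=\frac1{1+e^{yf(x)}},\qquad G(u)=\E\big[\omega\,y\,\phi'(\ip ux)\,x\big],
\]
and let $\hat G$ be the corresponding sample mean. With $g_j=\ip{\hat G(u_j)}{u_j}/p$, the flow reads
\begin{equation}\label{e:flow}
\dot v_j=\|w_j\|g_j,\qquad \frac d{dt}\|w_j\|=v_jg_j,\qquad
\dot u_j=\frac{v_j}{\|w_j\|}\mathcal P^\perp_{u_j}\hat G(u_j).
\end{equation}
As in \cite{du}, the quantity $v_j^2-\|w_j\|^2=1-\epsilon^2$ is conserved. Hence $v_j$ keeps the sign $s_j$, and $|v_j|\ge1/2$ when $\epsilon\le 1/2$. We give each neuron its own clock $\tau$, defined by $d\tau=|v_j|\,dt/(2K\|w_j\|)$.

Let $H(m)=\E\,\phi(m+\sigma Z)$ with $Z\sim\mathcal N(0,1)$. While the output is small, $\omega$ is close to $1/2$. Also, $\E[\phi'(m+\sigma\ip uz)z]$ is parallel to $u$. So a neuron of sign $s$ obeys
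\begin{equation}\label{e:lin}
\frac{du}{d\tau}=\mathcal P_u^\perp\sum_ksy_kH'(m_k)\mu_k+e(\tau),\qquad m_k=\ip{\mu_k}u,
\end{equation}
where $e$ collects the errors from sampling and from $\omega\ne1/2$.

This equation suggests where the threshold lies. For pReLU, noise makes $H'(0)$ positive. The result is a drift of size $\sigma^{p-1}\sqrt K$ toward the averaged direction $sd_0$. The curvature $H''(0)\asymp\sigma^{p-2}$ separates the overlaps $m_k$ from one another. The two effects balance at $K\sigma^2\asymp1$. For even pReLU, $H'(0)=0$ and there is no drift.

\subsection{Neuron alignment under large noise}
For a neuron of sign $s$, the \emph{score} of a cluster $k$ with $y_k=s$ is $\phi(m_k)^{1/p}$. This is $[m_k]_+$ or $|m_k|$. The top score need not increase along the flow, so we track its lead over the second score.

\begin{lemma}[Global alignment]\label{l:gap}
Let $p\ge3$ and fix $\Delta_0\in(0,1]$. Here constants may also depend on $\Delta_0$. Assume \eqref{e:snr}, and let the unit vector $u(\tau)$ solve \eqref{e:lin}. Suppose that at $\tau=0$ we have $m_k>0$, and the score of $k$ exceeds every other score by at least $\Gamma_0>0$. If $\|e(\tau)\|\le c\sigma^p\Gamma_0^3$ throughout, then $\|u(\tau)-\mu_k\|\le\Delta_0$ for some $\tau\le C\sigma^{-p}\Gamma_0^{-3}$.
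\end{lemma}

The next lemma takes over near a center and remains valid when the output is large. Put
\[
\lambda_k=\E_k\omega,\qquad \Lambda=\max_l(\E_l\omega^4)^{1/4}.
\]

\begin{lemma}[Local alignment]\label{l:local}
Let $p\ge3$ and $K\sigma^{p-1}\le1$. There is $C_1\ge1$ with the following property. Let $s_j=y_k$, $\Delta=\|u_j-\mu_k\|$ and $\rho\ge1$. Suppose that
\[
\Lambda\le\rho\lambda_k,\qquad K\|\hat G(u_j)-G(u_j)\|\le\sigma\Lambda,\qquad \max\{\Delta,\sqrt\sigma\}\le\frac1{2C_1\rho}.
\]
Then $\lambda_k/2\le Ks_jg_j\le2\lambda_k$. If also $\Delta\ge2C_1\rho\sigma$, then $d\Delta^2/d\tau\le-\lambda_k\Delta^2$.
\end{lemma}

Together the lemmas bring every neuron within $O(\sigma)$ of a center. In the fitting phase, a cluster with a larger output has a smaller $\lambda_k$, so its neurons grow more slowly. This keeps the outputs within a constant of each other, which keeps $\rho$ bounded and the neurons aligned.

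\section{Conclusion}
The implicit bias of pReLU networks gives near-optimal robustness even when the noise is far longer than the signal. For fixed degree, training fails at a lower noise level than the architecture does, because noise gives the smoothed activation a linear term. An even activation has no such term. The optimal sample size and the behavior as $t\to\infty$ under large noise remain open.

\appendix
\section{Proofs for Theorems \ref{t:static} and \ref{t:opt}}
For a vector $x$ write $x_l=\ip{\mu_l}x$, and let $\|x\|_q$ be the $\ell_q$ norm of $(x_1,\dots,x_K)$. Put
\[
P_y(x)=\Big(\sum_{l:\,y_l=y}\phi(x_l)\Big)^{1/p},\qquad\text{so that}\qquad yF_\phi=P_y^p-P_{-y}^p .
\]

\subsection{Auxiliary lemmas}
The first lemma is the deterministic step in the proof of \cite[Theorem 1]{mv24}.

\begin{lemma}\label{l:det}
For $p\ge2$ and $x=\mu_k+d+\xi$, we have
$P_{y_k}(x)-P_{-y_k}(x)\ge1-\sqrt2\|d\|-|\xi_k|-\|\xi\|_p$.
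\end{lemma}
\begin{proof}
We have $P_{y_k}(x)\ge1-|d_k|-|\xi_k|$. Minkowski's inequality and $p\ge2$ give $P_{-y_k}(x)\le(\sum_{l\ne k}d_l^2)^{1/2}+\|\xi\|_p$. The two terms involving $d$ sum to at most $\sqrt2\|d\|$.
\end{proof}

\begin{lemma}\label{l:iso}
Suppose that, in every cluster, $f$ is robustly correct at radius $r$ with probability at least $1/2$. Then $\Acc_{r-\delta}(f)\ge1-e^{-\delta^2/(2\sigma^2)}$ for all $\delta\ge0$.
\end{lemma}
\begin{proof}
By the Gaussian isoperimetric inequality \cite{borell}, the $\delta$-neighborhood of a set of $\mathcal N(\mu_k,\sigma^2I)$-measure at least $1/2$ has measure at least $1-e^{-\delta^2/(2\sigma^2)}$. A point within $\delta$ of a point that is robust at radius $r$ is robust at radius $r-\delta$.
\end{proof}

\subsection{Proof for Theorem \ref{t:static}}
\myparagraph{Robustness} We may assume $\kappa\le1$. For real $a,b$,
\[
|\phi(a+b)-\phi(a)-\phi(b)|\le C\big(|a|^{p-1}|b|+|a||b|^{p-1}\big).
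\]
Indeed, by symmetry take $|b|\le|a|$, apply the mean value theorem to $\phi(a+b)-\phi(a)$, and use $\phi(b)\le|a|^{p-1}|b|$.

Apply this coordinatewise to $a=\mu_k+d$ and $\xi=\sigma z$, where $\|d\|\le\sqrt2/2$. Let $W=\|\xi\|_{2p-2}$. Cauchy--Schwarz gives $\sum_l|a_l||\xi_l|^{p-1}\le2W^{p-1}$. H\"older's inequality gives $\sum_l|a_l|^{p-1}|\xi_l|\le\|a\|_q^{p-1}W$ with $q=2(p-1)^2/(2p-3)$. Since $q\ge2$, we have $\|a\|_q\le2$. Hence, simultaneously for all such $d$,
\[
|F^{(p)}(a+\xi)-F^{(p)}(a)|\le|F^{(p)}(\xi)|+C(W+W^{p-1}).
\]
Now $\E W\le C\sigma K^{1/(2p-2)}\le C\kappa$. By independence of the coordinates,
\[
\E|F^{(p)}(\xi)|\le C\sigma^p\big(|K_1-K_2|+\sqrt K\big)\le C\kappa .
\]
So with probability at least $1/2$, the noise changes $F^{(p)}(a)$ by at most $C\kappa$ for all $d$. Since $P_{y_k}(a)\ge1/4$, Lemma \ref{l:det} with zero noise gives
\[
y_kF^{(p)}(a)\ge P_{y_k}(a)^{p-1}\big(P_{y_k}(a)-P_{-y_k}(a)\big)\ge4^{1-p}(1-\sqrt2\|d\|).
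\]
Thus the sample is robust at radius $\sqrt2/2-C\kappa$ with probability at least $1/2$. Lemma \ref{l:iso} finishes the proof.

\myparagraph{Non-robustness} By symmetry let $K_1\le K_2$ and $y_k=1$. Put $b=r/\sqrt K$ and $Y=F^{(p)}(x-rd_0)$. The function $H$ is increasing and convex, with $H(0)\ge c\sigma^p$ and $H'(0)\ge c\sigma^{p-1}$. Therefore
\begin{align*}
\E_kY&=H(1-b)+(K_1-1)H(-b)-K_2H(b)\\
&\le H(1)-(K_2-K_1)H(0)-K_2bH'(0)
\le C-c\big(\sigma^p|K_1-K_2|+r\sigma^{p-1}\sqrt K\big).
\end{align*}
The summands of $Y$ are independent, so its standard deviation is at most $C(1+\sqrt K(\sigma+b)^p)\le C(1+\sigma^p\sqrt K)$. If the constant in the hypotheses is large enough, the mean lies more than ten standard deviations below zero. Chebyshev's inequality gives the claim. \qed

\subsection{Proof for Theorem \ref{t:opt}}
\myparagraph{Attainability} Let $q=2\log K\le p$. Stirling's formula gives
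\[
\E\|z\|_q\le(K\,\E|Z|^q)^{1/q}=(1+o(1))\sqrt e\sqrt{q/e}=(1+o(1))\sqrt{2\log K}.
\]
The map $z\mapsto\|z\|_q$ is $1$-Lipschitz, so its variance is at most one. As $\sigma\to0$, we get $\sigma|z_k|+\sigma\|z\|_p\le\beta+o(1)$ with probability tending to one. Now apply Lemma \ref{l:det}.

\myparagraph{Impossibility} Choose $b\in(0,1)$ with $(1-b\beta)/\sqrt2<r$. Call a coordinate \emph{high} if it exceeds $b\sigma\sqrt{2\log K}$. A pure noise coordinate is high with probability $\pi=K^{-b^2+o(1)}$, so $K\pi\to\infty$.

Draw a positive sample $x$, with cluster $k$. Choose $l$ uniformly among its high coordinates of negative label. One exists with probability $1-o(1)$. Obtain $x'$ by exchanging coordinates $k$ and $l$. With probability $1-o(1)$ we have $x_k=1+o(1)$ and $b\beta-o(1)\le x_l\le\beta+o(1)$. In that case $\|x-x'\|=\sqrt2|x_k-x_l|<2r$.

Let $N_+$ count the high coordinates of $x'$ with positive label. Let $N_-$ count those with negative label other than $l$. Write $\varphi$ for the density of $\mathcal N(0,\sigma^2I)$, and note that $\varphi(x-\mu_k)=\varphi(x'-\mu_l)$. Summing over the $N_+$ possible values of $k$ shows that $(l,x')$ has the subprobability density
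\[
\frac{N_+}{K_1(1+N_-)}\,\varphi(x'-\mu_l).
\]
A negative sample together with its cluster has density $\varphi(x'-\mu_l)/K_2$. Under this second law, $N_+$ and $N_-$ are binomial with means $K_1\pi$ and $(K_2-1)\pi$. The ratio of the densities therefore tends to one in probability. By Scheff\'e's argument, the total variation distance tends to zero.

When $\|x-x'\|<2r$, no classifier is robustly correct on both $(x,1)$ and $(x',-1)$, since both can be moved to their midpoint. The two class-conditional robust accuracies thus sum to at most $1+o(1)$, which gives the bound. \qed

\section{Proofs for Lemmas \ref{l:gap}, \ref{l:local} and Theorem \ref{t:train}}
\subsection{Auxiliary lemma}
By homogeneity, $\frac d{dt}\|\theta\|^2$ is four times the sample mean of $yf/(1+e^{yf})$, so it is at most $2$. Hence $\sum_ja_j\le\|\theta\|^2/2\le h+T$ for $t\le T$.

\begin{lemma}\label{l:sample}
Let $p\ge3$, $\sigma\le1$ and $\vartheta,\eta\in(0,1)$. If $n\ge(2DhT/(\eta\vartheta))^C$, then with probability at least $1-\eta/3$ we have $\|\hat G(u)-G(u)\|\le\vartheta$ for all unit $u$ and all networks of width $h$ with $\sum_ja_j\le h+T$.
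\end{lemma}
\begin{proof}
We use the bracketing bound for parametric classes \cite[Example 19.7 and Corollary 19.35]{vdv}. Suppose a class contains the zero function, is indexed by a subset of $\mathbb R^d$ of diameter $R$, and is $M(x)$-Lipschitz in the index. Then the expected uniform deviation of its sample means is $O(R(\E M^2)^{1/2}\sqrt{d/n})$.

Apply this to $\omega y\phi'(\ip ux)\ip{u'}x$. The index consists of the coefficients $s_ja_j$ and the vectors $u_1,\dots,u_h,u,u'$ in the unit ball. We may take $d\le4hD$, $R\le C(h+T)$ and $M(x)=C(h+T)(1+\|x\|)^{2p}$. Since $\E M^2\le C(h+T)^2D^{2p}$, Markov's inequality gives the claim.
\end{proof}

\subsection{Proof for Lemma \ref{l:gap}}
\myparagraph{Step 1: convexity of $H'$} Let $m\in[0,1]$ and $Y=m+\sigma Z$. For pReLU,
\[
H'''(m)=p(p-1)(p-2)\,\E[Y^{p-3}\mathbf 1_{Y>0}]\ge c\sigma^{p-3}.
\]
For even pReLU the expectation is replaced by $\E[\mathrm{sign}(Y)|Y|^{p-3}]$. The density of $Y$ at any $y>0$ is at least its density at $-y$. Restricting to $|Y|>\sigma$ therefore gives
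\[
H'''(m)\ge c\sigma^{p-3}\,\PP(|Z-1|<m/\sigma)\ge c\sigma^{p-3}m.
\]
So $H'$ is increasing and convex on $[0,1]$ in both cases.

Let $S(b,a)=(H'(a)-H'(b))/(a-b)$, with $S(a,a)=H''(a)$. For $0\le b<a\le1$ we have $0\le S(0,b)\le S(0,a)\le S(b,a)$. The function $H'$ stays convex after subtracting $c\sigma^{p-3}m^2$ in the first case, or $c\sigma^{p-3}m^3$ in the second. This yields
\begin{equation}\label{e:sec}
S(b,a)-S(0,b)\ge\begin{cases}c\sigma^{p-3}a&\text{for pReLU},\\ c\sigma^{p-3}a^2&\text{for even pReLU}.\end{cases}
\end{equation}

\myparagraph{Step 2: an inequality for the lead} By \eqref{e:lin},
\[
\frac{dm_l}{d\tau}=sy_lH'(m_l)-Rm_l+\ip{\mu_l}e,\qquad R=\sum_isy_im_iH'(m_i).
\]
Let $a=m_k$, let $b$ be the largest other score, and put $\Gamma=a-b$. We work on the interval where $\Gamma>0$. Almost everywhere, $db/d\tau\le H'(b)-Rb+\|e\|$. For pReLU this uses $H'(0)\ge0$ when $b=0$. For even pReLU it uses that $H'$ is odd. Hence
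\begin{equation}\label{e:gap}
\frac{d\Gamma}{d\tau}\ge\big(S(b,a)-R\big)\Gamma-2\|e\|.
\end{equation}
We bound $R$ term by term. An index $l$ with $y_l=-s$ contributes at most $|m_l|H'(0)$. An index with $y_l=s$ and score $\nu_l$ contributes at most $|m_l|H'(0)+\nu_l^2S(0,\nu_l)$. Thus
\begin{equation}\label{e:R}
R\le\sqrt KH'(0)+\sum_{l:\,y_l=s}\nu_l^2S(0,\nu_l).
\end{equation}
The sum is at most $a^2S(b,a)+(1-a^2)S(0,b)$, so
\begin{equation}\label{e:SR}
S(b,a)-R\ge(1-a^2)\big(S(b,a)-S(0,b)\big)-\sqrt KH'(0).
\end{equation}

\myparagraph{Step 3: the lead grows} Suppose $\|u-\mu_k\|>\Delta_0$. Then $1-a^2\ge\Delta_0^2/2$. There are three cases.
\begin{itemize}
\item For even pReLU, $H'(0)=0$. By \eqref{e:sec} and \eqref{e:SR}, $S(b,a)-R\ge c\sigma^{p-3}a^2$.
\item For pReLU with $a\ge\sigma$, the same inequalities give $S(b,a)-R\ge\sigma^{p-2}(c-C\sigma\sqrt K)$.
\item For pReLU with $a<\sigma$, the sum in \eqref{e:R} is at most $K\sigma^2S(b,a)\le S(b,a)/2$. Hence $S(b,a)-R\ge H''(0)/2-\sqrt KH'(0)\ge\sigma^{p-2}(c-C\sigma\sqrt K)$.
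\end{itemize}
Under \eqref{e:snr}, each case gives $S(b,a)-R\ge c\sigma^p\Gamma^2$. By \eqref{e:gap} and the bound on $e$, the lead stays at least $\Gamma_0$ and grows at rate at least $c\sigma^p\Gamma_0^3$. Since $\Gamma\le1$, this can last for time at most $C\sigma^{-p}\Gamma_0^{-3}$. \qed

\subsection{Proof for Lemma \ref{l:local}}
Write $u=u_j$, $m_l=\ip{\mu_l}u$ and $Y=\omega\phi'(\ip ux)$. Then
\[
KG(u)=\sum_ly_l(\E_lY)\mu_l+\sigma\sum_ly_l\E_l[Yz].
\]
By Cauchy--Schwarz, both $|\E_lY|$ and $\|\E_l[Yz]\|=\sup_{\|u'\|=1}\E_l[Y\ip{u'}z]$ are at most
\[
(\E_lY^2)^{1/2}\le C\Lambda\big(|m_l|^{p-1}+\sigma^{p-1}\big).
\]
This bound has no factor depending on $D$, which is why large $\alpha$ is harmless.

Since $p\ge3$ and $K\sigma^{p-1}\le1$, the second sum, including its factor $\sigma$, has norm at most $C\Lambda\sigma$. The terms $l\ne k$ of the first sum are orthogonal, and $\sum_{l\ne k}m_l^2\le\Delta^2$. Their total has norm at most $C\Lambda(\Delta^2+\sqrt K\sigma^{p-1})\le C\Lambda(\Delta^2+\sigma)$. Finally, $m_k=1-\Delta^2/2$ and $\phi'(1)=p$ give $|\E_kY-p\lambda_k|\le C\Lambda(\Delta^2+\sigma)$. Adding the sampling error, we obtain
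\[
Ks_j\hat G(u)=p\lambda_k\mu_k+e,\qquad \|e\|\le C_1\Lambda(\Delta^2+\sigma)\le C_1\rho\lambda_k(\Delta^2+\sigma),
\]
which defines $C_1\ge1$.

The hypotheses give $\|e\|\le\lambda_k/2$ and $m_k\ge7/8$. So $Ks_jg_j=\lambda_km_k+\ip eu/p$ lies in $[\lambda_k/2,2\lambda_k]$. If also $\Delta\ge2C_1\rho\sigma$, then $\|e\|\le\lambda_k\Delta$. With $b=\|\mathcal P_u^\perp\mu_k\|\ge\Delta/2$, equation \eqref{e:flow} yields
\[
\frac{d\Delta^2}{d\tau}=-4\ip{\mathcal P_u^\perp\mu_k}{p\lambda_k\mu_k+e}\le-4b\lambda_k(3b-\Delta)\le-\lambda_k\Delta^2 .
\]
This proves the lemma. \qed

\subsection{Proof for Theorem \ref{t:train}}
Either condition in \eqref{e:snr} gives $K\sigma^{p-1}\le1$, and lets us take $\sigma$ smaller than any given constant.

\myparagraph{Step 1: the random choices} For a fixed unit vector $u'$, we have $\PP(|\ip{u_j(0)}{u'}|\le b)\le Cb\sqrt D$. Put $\Gamma_0=c\eta/(hK^2\sqrt D)$. With probability at least $1-\eta/3$, all initial values $|m_k|$ and $|m_k\pm m_l|$, $k\ne l$, of all neurons are at least $\Gamma_0$. With probability at least $1-h2^{-K/4}$, every neuron has a positive score. On these events, each neuron has a top cluster $k(j)$ that leads by at least $\Gamma_0$. For even pReLU, $w_j\mapsto-w_j$ is a symmetry of the flow, so we may assume that the top overlap is positive.

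Break ties at random outside these events. By symmetry, the $k(j)$ are then independent and uniform among the clusters of label $s_j$. By the Chernoff bound, with probability at least $1-\eta/3$ every set $J_k=\{j:k(j)=k\}$ satisfies
\begin{equation}\label{e:count}
\frac h{4K}\le|J_k|\le\frac{4h}K .
\end{equation}
Finally, we assume the event of Lemma \ref{l:sample} with $\vartheta=N^{-C'}$, where $C'=C'(p)$ is large. Write $\Delta_j=\|u_j-\mu_{k(j)}\|$.

\myparagraph{Step 2: the alignment phase} Let $t_1=\vartheta/h$, so that $\epsilon\le t_1\le t_0$. One-dimensional projections of $x$ have bounded moments, so $\|\hat G\|\le C$. For $t\le t_1$, equation \eqref{e:flow} therefore gives $\|w_j\|\le Ct_1$ and $\sum_ja_j\le C\vartheta$. Since $|\omega-\frac12|\le|f|/4$, we get $(\E_l(\omega-\frac12)^2)^{1/2}\le C\vartheta$ for all $l$. Thus \eqref{e:lin} holds with $\|e\|\le CK\vartheta$, and $1/4\le\lambda_l\le\Lambda\le1$.

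Apply Lemma \ref{l:gap} with $\Delta_0=1/(8C_1)$, and then Lemma \ref{l:local} with $\rho=4$. By time $\tau_1=N^C$ on its own clock, each neuron has $\Delta_j\le8C_1\sigma$. From then until $t_1$, this bound persists and $\|w_j\|$ increases.

Before that, $|d\log\|w_j\|/d\tau|\le CK$, so $w_j$ does not vanish. The real time elapsed is at most $4K\epsilon\tau_1e^{CK\tau_1}$, which is less than $t_1$ by the choice of $\epsilon$. So at time $t_1$ every neuron has $\Delta_j\le8C_1\sigma$.

\myparagraph{Step 3: the fitting phase} Let $A_k=\sum_{j\in J_k}a_j$. Let $C_0,C_2\ge1$ be absolute constants fixed below, and put $\rho=32e^{C_0}$. We claim that from $t_1$ to the end of the stated window,
\begin{equation}\label{e:boot}
\Delta_j\le2C_1\rho\sigma,\qquad |A_k-A_l|\le C_0,\qquad e^{A_k/2}\le3+C_2t/t_0
\end{equation}
for all $j,k,l$. These inequalities are strict at $t_1$. Consider a time up to which they hold. The third gives $A_k\le\sigma^{-1/p}$ and $e^{-A_k}\ge N^{-C}$.

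We first estimate $\omega$. Condition on cluster $k$ and let $q\ge2$. By the first inequality in \eqref{e:boot} and Gaussian moment bounds,
\[
\|\phi(\ip{u_j}x)-1\|_{L^q}\le C\sigma q^{p/2}\quad(j\in J_k),\qquad
\|\phi(\ip{u_j}x)\|_{L^q}\le C\sigma^pq^{p/2}\quad(j\notin J_k).
\]
Take $q=4\sigma^{-1/p}$ and sum with weights $a_j$. For small $\sigma$ this gives
\[
\|yf(x)-A_k\|_{L^q}\le C\sigma^{-1/p}(\sigma+K\sigma^p)\sigma^{-1/2}\le C\sigma^{1/6}\le e^{-1}.
\]
By Markov's inequality, $|yf(x)-A_k|\le1$ except with probability $e^{-q}\le\min\{\frac12,e^{-4A_k}\}$. Since $\omega\le1$ always, it follows that
\begin{equation}\label{e:omega}
\tfrac18e^{-A_k}\le\lambda_k\le(\E_k\omega^4)^{1/4}\le4e^{-A_k}.
\end{equation}
In particular, $\Lambda\le\rho\lambda_k$ for all $k$, and $K\vartheta\le\sigma\Lambda$. Lemma \ref{l:local} now shows that all norms $\|w_j\|$ increase. It also shows that $\Delta_j$ strictly decreases whenever it equals $2C_1\rho\sigma$.

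Next, $\dot a_j=(v_j^2+\|w_j\|^2)s_jg_j$, where $v_j^2+\|w_j\|^2=((1-\epsilon^2)^2+4a_j^2)^{1/2}$. Lemma \ref{l:local}, \eqref{e:count} and \eqref{e:omega} give an absolute constant $B$, independent of $C_0$ and $C_2$, with
\begin{equation}\label{e:mass}
B^{-1}\le\frac{t_0\dot A_k}{(1+A_kK/h)\,e^{-A_k}}\le B .
\end{equation}
Choose $C_0$ with $B^2(1+C_0)e^{-C_0}<1$. Since $K\le h$, we have $\dot A_k<\dot A_l$ whenever $A_k=A_l+C_0$. Also $t_0\dot A_k\le2Be^{-A_k/2}$, so $e^{A_k/2}\le2+Bt/t_0$. Choose $C_2=B$. Then none of the inequalities in \eqref{e:boot} can be the first to fail, which proves the claim.

The lower bound in \eqref{e:mass} gives $e^{A_k}\ge1+(t-t_1)/(Bt_0)$. So for $t\ge2t_0$, the value $A=\max_kA_k$ satisfies
\begin{equation}\label{e:A}
c\log(t/t_0)\le A\le\sigma^{-1/p}.
\end{equation}

\myparagraph{Step 4: the trained classifier} Define
\[
\hat P_y(x)=\Big(\sum_{j:\,s_j=y}\frac{a_j}A\,\phi(\ip{u_j}x)\Big)^{1/p},\qquad\text{so that}\qquad \frac{yf_t}{A}=\hat P_y^p-\hat P_{-y}^p .
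\]
The map $\phi^{1/p}$ is $1$-Lipschitz, $\sum_ja_j/A\le K$, and $\sigma K^{1/p}\le\sigma^{1/p}\le1/A$. Let $\|x\|\le2$. By Minkowski's inequality, replacing each $u_j$ by $\mu_{k(j)}$ changes $\hat P_y(x)$ by at most $C\sigma K^{1/p}$. Replacing each $A_k/A$ by one then changes it by at most $C_0P_y(x)/A\le 2C_0/A$. Hence $|\hat P_y(x)-P_y(x)|\le C/A$, and both values are at most $C$. With \eqref{e:A}, this proves the first assertion.

For the second, Minkowski's inequality also gives, for every $x$,
\[
|\hat P_y(x+\sigma z)-\hat P_y(x)|\le\sigma W,\qquad W^p=\sum_j\frac{a_j}A|\ip{u_j}z|^p .
\]
The test noise is independent of the network, so $\E W^p\le CK$. Thus $\sigma W\le C/A$ with probability at least $1/2$. On this event, Lemma \ref{l:det} with zero noise gives, for all $\|d\|\le1$,
\[
(\hat P_{y_k}-\hat P_{-y_k})(\mu_k+d+\sigma z)\ge1-\sqrt2\|d\|-C/A .
\]
Lemma \ref{l:iso} and \eqref{e:A} complete the proof. \qed

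\section{Proof for Theorem \ref{t:fail}}
We compare the trajectory with a symmetric solution that cannot distinguish the clusters within a class. For a unit vector $u'$, we have $\PP(|\ip{u_j(0)}{u'}|>\sigma/4)\le2e^{-\alpha^2/32}$. So with the stated probability,
\[
|\ip{u_j(0)}{\mu_k}|\le\sigma/4\quad\text{and}\quad|\ip{u_j(0)}{d_0}|\le\sigma/4\qquad\text{for all }j,k .
\]
Fix such directions, and call the given time $\bar t$. By Lemma \ref{l:sample}, it suffices to assume $\|\hat G-G\|\le\vartheta$ and let $(\epsilon,\vartheta)\to(0,0)$. Constants $C_*,c_*>0$ may depend on everything except $\epsilon$ and $\vartheta$. Let $\theta^*$ be the population flow started at $v_j=s_j$, $w_j=\epsilon s_jd_0$.

\myparagraph{Step 1: the drift dominates} Put $V=H'(0)/(2\sqrt K)$ and $L=\sigma^{p-2}/K$. The ratio $L/V\le C/(\sigma\sqrt K)$ is as small as we wish, by the hypothesis. Let $\tilde H(m)=H(m)-H(0)-H'(0)m$ and $m_k=\ip{\mu_k}w/\|w\|$. Since $K_1=K_2$,
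\[
\Psi(w):=\frac12\E\Big[y\,\frac{\phi(\ip wx)}{\|w\|^{p-1}}\Big]=V\ip{d_0}w+\psi(w),\qquad
\psi(w)=\frac{\|w\|}{2K}\sum_ky_k\tilde H(m_k).
\]
For $|m|\le2\sigma$ and $i=0,1,2$, we have $|\tilde H^{(i)}(m)|\le C\sigma^{p-2}|m|^{2-i}$. Also $\sum_km_k^2\le1$. So wherever $\max_k|m_k|\le2\sigma$,
\begin{equation}\label{e:psi}
\|\nabla\psi\|\le CL,\qquad|\ip{\mu_k}{\nabla\psi}|\le CL\sigma,\qquad\|\nabla^2\psi\|\le CL/\|w\|.
\end{equation}
Eliminate $v_j$ through $|v_j|=(1-\epsilon^2+\|w_j\|^2)^{1/2}$, and write $W=(w_1,\dots,w_h)$. Up to an error of norm at most $C_*\vartheta$, both flows satisfy
\begin{align*}
s_j\dot w_j&=Vd_0+\nabla\psi(w_j)+b_j(W),\\
b_j(W)&=(|v_j|-1)\nabla\Psi(w_j)+|v_j|\,\E\Big[(\omega-\tfrac12)\,y\,\nabla_{w_j}\frac{\phi(\ip{w_j}x)}{\|w_j\|^{p-1}}\Big].
\end{align*}

Let $R=R(t)=\epsilon+Vt$. Let $\mathcal W_t$ be the convex set of all $W$ such that, for every $j$ and $k$,
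\[
\mathrm{dist}\big(w_j-s_jVtd_0,\ [\epsilon u_j(0),\epsilon s_jd_0]\big)\le R/6,\qquad|\ip{\mu_k}{w_j}|\le\sigma R/2,
\]
where the brackets denote a segment. For $a,b\ge0$ we have $\|au_j(0)+bs_jd_0\|\ge(a+b)/2$. Hence $R/3\le\|w_j\|\le2R$ on $\mathcal W_t$, and \eqref{e:psi} applies there.

On $\mathcal W_t$, both $|v_j|-1$ and the $L^2$ norm of $\omega-\frac12$ are at most $C_*R$ in size. The gradient of a neuron has $L^2$ norm at most $C_*$, and its Hessian has $L^2$ norm at most $C_*/R$. Thus $\|b_j\|\le C_*R$, and $b_j$ is $C_*$-Lipschitz on $\mathcal W_t$.

We can therefore fix $t_1\in(0,\bar t]$, independent of $\epsilon$ and $\vartheta$ once these are small, such that $W\in\mathcal W_t$ and $t\le t_1$ imply
\begin{equation}\label{e:speed}
\|s_j\dot w_j-Vd_0\|\le V/7,\qquad
|\ip{\mu_k}{\dot w_j}|\le\frac V{\sqrt K}+CL\sigma+C_*(R+\vartheta)\le\frac{\sigma V}4 .
\end{equation}
Both flows start in $\mathcal W_0$, with $|\ip{\mu_k}{w_j}|\le\sigma\epsilon/4$. Integrating \eqref{e:speed} shows that they remain in $\mathcal W_t$ for $t\le t_1$.

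\myparagraph{Step 2: the initial directions are forgotten} Let $X=\max_j\|w_j-w_j^*\|$, so that $X(0)\le2\epsilon$. By \eqref{e:psi}, the convexity of $\mathcal W_t$ and the smallness of $L/V$,
\[
\dot X\le\Big(\frac V{2R}+C_*\Big)X+C_*\vartheta
\]
almost everywhere on $[0,t_1]$. Since $\dot R=V$, Gr\"onwall's inequality gives
\[
X(t_1)\le e^{C_*t_1}\sqrt{R(t_1)}\Big(2\sqrt\epsilon+C_*\vartheta\int_0^{t_1}R^{-1/2}dt\Big)\le C_*(\sqrt\epsilon+\vartheta).
\]

\myparagraph{Step 3: the symmetric solution} Let $\Pi$ be the plane spanned by the two class means. The population loss and the point $\theta^*(0)$ are invariant under each of the following operations:
\begin{itemize}
\item permuting the centers within a class, or the neurons of one sign;
\item negating the orthogonal complement of the centers;
\item exchanging the two classes of centers, while exchanging the two groups of neurons and negating their output weights.
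\end{itemize}
By uniqueness, $\theta^*$ keeps these symmetries as long as no neuron vanishes. So all $w_j^*$ lie in $\Pi$ and have the same norm, and neurons of the same sign coincide.

The initial loss is at most $\log2+C_*\epsilon$. By \eqref{e:speed}, it falls at rate at least $V^2/4$ on $[0,t_1]$. For small $\epsilon$, the loss of $\theta^*$ is therefore at most $\log2-c_*$ from $t_1$ on. The zero network has loss $\log2$, so the common norm of the $w_j^*$ is bounded below. Also $\|\theta^*(t)\|^2\le2h+2t$.

Thus on $[t_1,\bar t]$ the solution $\theta^*$ stays in a compact set, independent of $\epsilon$, near which the vector field is Lipschitz. Step 2 and Gr\"onwall's inequality give $\|\theta(\bar t)-\theta^*(\bar t)\|\to0$.

\myparagraph{Step 4: accuracy} Every sequence $(\epsilon,\vartheta)\to(0,0)$ has a subsequence along which $\theta(\bar t)$ converges. The limit network is
\[
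f^\circ(x)=a\big([\ip{u_+}x]_+^p-[\ip{u_-}x]_+^p\big),
\]
with $a>0$ and unit vectors $u_\pm\in\Pi$. Its loss is below $\log2$, so $u_+\ne u_-$. For almost every $x$, either $f^\circ(x)\ne0$ or both inner products are negative. In the second case $f_{\bar t}(x)=0$ eventually along the subsequence. Hence $\Acc_0(f_{\bar t})\to\Acc_0(f^\circ)$.

The function $f^\circ$ depends only on the projection of $x$ onto $\Pi$. The two equally likely classes project to Gaussians with covariance $\sigma^2I$ whose means are $2/\sqrt K$ apart. Any such classifier has accuracy at most
\[
\PP\Big(Z\le\frac1{\sigma\sqrt K}\Big)\le\frac12+\frac1{\sigma\sqrt K}=\frac12+\sqrt{\frac D{\alpha^2K}} .
\]
This proves the theorem. \qed

\end{document}
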